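# SEQUENTIAL HYPOTHESIS TESTING WITH HARD SENSOR BUDGETS: A POLYNOMIAL-TIME APPROXIMATION SCHEME FOR BOUNDED LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study on-line sensor selection for a sequential test of two simple hypotheses when each sensor has a measurement cost and a hard limit on its number of measurements. The exact dynamic program is exponential in the number of sensors. For conditionally independent, finite-alphabet sensors whose log-likelihood ratios are bounded by a constant $L$, we compute a test whose Bayes risk is within a factor $1+\varepsilon$ of the optimum over all adaptive tests. The running time is polynomial in the input length and the number of available measurements, with a degree that depends only on $\varepsilon$ and $L$. Costs, priors and error penalties are arbitrary, and Wald's approximation is not used. The scheme also minimizes the expected cost under reliability and average usage constraints, with the cost and these constraints met up to a factor $1+\varepsilon$.

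***Index Terms***— Sequential analysis, sensor selection, usage constraints, active hypothesis testing, approximation scheme.

## 1. INTRODUCTION

A battery-powered sensor can deliver only a limited number of measurements. A fusion center that runs a sequential test must therefore weigh the evidence it has against the measurements that remain. We ask whether this can be done almost optimally with a polynomial amount of computation.

Chernoff [3] added the choice of experiments to Wald's sequential test [2]. That theory and its successors [4][5] allow each experiment to be repeated indefinitely, and give optimality as the error probabilities vanish. Bai, Gupta and Huang [1] posed the problem with finite usage constraints (see also [6]). For i.i.d. selection and symmetric hypotheses, and within Wald's approximation, they showed that sensors should be used in order of *efficiency*, the divergence per unit cost. Li *et al.* [7] solved the on-line problem with constraints on *average* usage, for which the dynamic program need not track the budgets. With hard limits it must, and $J$ single-use sensors already give $2^J$ budget states.

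In stochastic optimization, constant-factor approximations are available for the related task of evaluating a threshold function exactly [8][9]. The approximation scheme of Fu, Li and Xu [11], which builds on [10], requires a nondecreasing state with boundedly many values and has an additive error. Additive errors do not suffice here, because the risk may be carried by exponentially rare events. Relative-error schemes are known when measurements are free [12], but then there is nothing to select. To our knowledge, no approximation scheme was known for the adaptive test with hard budgets.

We give one for finite-alphabet sensors with bounded log-likelihood ratios (Theorems 2 and 3). It rests on a structural result (Theorem 1): a nearly optimal test needs only an explicit, polynomially large family of budget states. Far from a decision, the efficiency ordering of [1] is nearly optimal. Near a decision it is not, but there any test can be imitated by reading from a bounded number of sorted lists.

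## 2. MATHEMATICAL FORMULATION

The hypotheses $H_0,H_1$ have prior probabilities $\pi_0,\pi_1>0$. Sensor $i\in\{1,\ldots,J\}$ can be used at most $m_i$ times. We regard the $n=\sum_i m_i$ available measurements as distinct *samples*, conditionally independent under each hypothesis and each readable once. Sample $j$ has cost $c_j>0$, distributions $f_0^j,f_1^j$ on a finite alphabet, and log-likelihood ratio (LLR) $X_j=\log(f_1^j/f_0^j)$. We assume throughout that

$$|X_j|\le L\quad\text{for all } j, \tag{1}$$

where $L\ge1$ is a constant. All input data are rational.

A test reads samples adaptively, stops and decides, possibly with randomization. Its *loss* is $w_0>0$ for a false alarm and $w_1>0$ for a miss. With $\alpha,\beta$ the probabilities of false alarm and detection, its *risk* is

$$\mathbb E[\text{cost}+\text{loss}]=\mathbb E[\text{cost}]+\pi_0w_0\alpha+\pi_1w_1(1-\beta). \tag{2}$$

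Let $R^*$ be the minimum risk. Label the hypotheses so that $w:=w_1\le w_0$.

A *state* $(s,U)$ consists of the posterior log-odds $s$ of $H_1$ and the set $U$ of unread samples. The symbols $P,\mathbb E$ are conditional on the current state, and $P_\theta,\mathbb E_\theta$ also on $H_\theta$. Stopping with the Bayes decision has expected loss

$$g(s)=\min(w_0,w_1e^s)/(1+e^s)\le w .$$

Let $R(s,U)\le g(s)$ be the optimal remaining risk. Optimal tests are taken deterministic, with the Bayes decision. For a test $\sigma$, let $s_\sigma$ be its final log-odds and $g_\sigma=g(s_\sigma)$.

Put $d_j^0=-\mathbb E_0X_j$, $d_j^1=\mathbb E_1X_j$, and

$$h_j=\sum_x\frac{(f_1^j(x)-f_0^j(x))^2}{f_1^j(x)+f_0^j(x)}\le2 .$$

Samples with $h_j=0$ are discarded. The *price* of sample $j$ is $c_j/h_j$, and its *efficiency* under $H_\theta$ is $d_j^\theta/c_j$. We write $X_A,c(A),h(A),d^\theta(A)$ for sums over a set $A$. Fix a rational $\varepsilon\le1/100$. Efficiencies are sorted using approximations with relative error at most $\varepsilon/(10nL)$. The letter $C$ denotes constants that depend only on $L$.

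We use four elementary facts.

**(F1)** The numbers $d_j^\theta$, $\mathbb E_\theta X_j^2$ and $1-\mathbb E_0e^{X_j/2}$ are within a factor $C$ of $h_j$. Indeed, using $\mathbb E_0e^{X_j}=1$, each is the $H_0$-mean of a function of $X_j$ comparable to $x^2$ on $[-L,L]$. The same bounds hold for $\mathrm{Var}_1X_j$, because $d_j^1=\log\mathbb E_1e^{-(X_j-d_j^1)}\le C\,\mathrm{Var}_1X_j$.

**(F2)** Call a random set $B$ *predictable* if the samples can be revealed one at a time so that each membership in $B$ is decided before that sample is seen. For $0<\delta\le1$ and $t,y>0$,

$$P_0\big(|X_B+d^0(B)|\ge\delta d^0(B)+t\big)\le2e^{-\delta t/C}, \tag{3}$$

$$P_\theta\big(h(B)\le t,\ |X_B|\ge y\big)\le C(t+t^2)/y^2, \tag{4}$$

$$\mathbb E_\theta e^{4|X_B|}\le2e^{Ct}\quad\text{if } h(B)\le t\text{ surely}. \tag{5}$$

The mirror image of (3) holds under $H_1$. Bounds (3) and (5) come from exponential supermartingales, since $\log\mathbb E_\theta e^{u(X_j-\mathbb E_\theta X_j)}\le Cu^2d_j^\theta$ for $|u|\le4$. For (4), cut $B$ off before $h$ exceeds $t$ and take second moments.

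**(F3)** Call a positive function $F$ *log-Lipschitz* if $F(s+y)\le e^{|y|}F(s)$. Every minimum of functions $(a_0+a_1e^s)/(1+e^s)$ with $a_0,a_1\ge0$ satisfies this inequality. This covers $g$, $R$ and the modified risks below.

**(F4)** Seeing samples for free cannot increase an optimal risk, since any test can be *replayed* using the stored values.

## 3. SEQUENTIAL TEST WITH EFFICIENCY-ORDERED SELECTION

We first separate the prices by the shifting technique of [13]. Let $K\ge4$ be an integer, fixed after Lemma 1, and put $\nu=\lceil K/\varepsilon\rceil$ and $\Lambda=K^\nu$. For a residue $a$ modulo $\nu$, multiply by $K$ the cost of every sample whose price lies in $[K^i,K^{i+1})$ with $i\equiv a$. By averaging, some residue raises the risk of an optimal test by a factor at most $1+\varepsilon$. Until the end of Section 4.1 we use these modified costs.

With $r_l=K^{a+l\nu}$, the samples now fall into *layers* indexed by $l\in\mathbb Z$:

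$$\text{prices in layer } l\text{ lie in }[r_l/\Lambda,\,r_l],\qquad\text{prices in layer } l+t\text{ are at least }K^tr_l\quad(t\ge1). \tag{6}$$

In a state $(s,U)$, let $l$ be the lowest layer present, $T$ its unread samples, and $r=r_l$.

The *efficiency rule* combines the ordering of [1] with Chernoff's rule [3]. It is started when $g(s)>r$. List $\theta$ contains $T$ in decreasing order of efficiency under $H_\theta$. The rule reads the first unread sample of list 1 if the LLR accumulated since its start is positive, and of list 0 otherwise. It stops the test as soon as $g\le r$. Otherwise it ends when $T$ is exhausted. Let $\Gamma$ be its cost.

**Lemma 1.** *There is $M=M(\varepsilon,L)\ge1$, independent of $K$, with the following property. Let a deterministic test $\sigma$ with the Bayes decision be run from the same state on the same data, reading $A\subseteq T$ and $A'\subseteq U\setminus T$. There is a random variable $Y\ge0$ with $\mathbb EY\le M$ such that, whenever $\sigma$ decides correctly,*

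$$\Gamma\le(1+\varepsilon)c(A)+Z,\qquad Z:=r\big[Y+Mh(A')+M\log^+(g_\sigma/r)\big]. \tag{7}$$

*Proof.* We work under $H_0$; the other case is symmetric. Let $Q$ be the set read through list 1. Let $j_t$ be the rule's $t$-th sample and $y_t$ its accumulated LLR. By (F1), the supermartingale $e^{y_t/2}$ gives $\mathbb E_0\sum_th_{j_t}e^{y_{t-1}/2}\le C$. Hence $\mathbb E_0h(Q)\le C$.

For an integer $k\ge1$ with $kr\le c(T)$, let $S_k$ be the shortest prefix of list 0 of cost at least $kr$. Then $c(S_k)\le(k+2)r$. Let $Q_k$ consist of the samples outside $S_k$ that the rule reads before it completes $S_k$ or ends.

The sets $S_k\setminus A$, $A\setminus S_k$, $A'$ and $Q_k$ are each predictable. For the first, reveal it after $\sigma$ ends. Call $k$ *bad* if the event in (3) occurs for one of these sets with $\delta=\varepsilon/16$ and $t=\gamma k$, where $\gamma=\gamma(\varepsilon,L)$ is chosen below. The largest bad index $k^*$, taken as $0$ if there is none, has mean at most $\sum_k8ke^{-\delta\gamma k/C}$.

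Put $D=\log^+(w_1e^{s_\sigma}/r)$. Let $k$ be the least integer with

$$k>k^*,\qquad kr\ge(1+\varepsilon)c(A),\qquad\gamma k\ge2d^0(A')+D .$$

If $kr>c(T)$, then $\Gamma\le kr$. Otherwise write $S=S_k$. We have $c(S\setminus A)\ge(1+\varepsilon)c(A\setminus S)$ and $c(S\setminus A)\ge\varepsilon kr/2$. Since $S$ is a prefix of list 0 and prices in $T$ are at most $r$,

$$d^0(S\setminus A)\ge(1+\varepsilon/2)\,d^0(A\setminus S),\qquad d^0(S\setminus A)\ge\varepsilon k/C .$$

Choose $\gamma$ so that the second bound implies $\varepsilon d^0(S\setminus A)/8\ge5\gamma k$. As $k$ is not bad,

$$\begin{aligned}X_{S\cup Q_k}-X_{A\cup A'}&=X_{S\setminus A}-X_{A\setminus S}+X_{Q_k}-X_{A'}\\&\le-\tfrac{\varepsilon}{8}d^0(S\setminus A)+2d^0(A')+4\gamma k\le-D .\end{aligned}$$

If the rule completes $S$, its log-odds $s'$ therefore satisfy $g(s')\le w_1e^{s'}\le r$, and it stops. In all cases $\Gamma\le(k+2+h(Q))r$.

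Let $\pi_\sigma$ be the final posterior probability that $\sigma$ assigns to the true hypothesis. If $\sigma$ decides $H_0$, then $D\le\log^+(g_\sigma/r)+\log(1/\pi_\sigma)$. Moreover, $\mathbb E\log(1/\pi_\sigma)\le\log2$. Thus (7) holds with $Y=k^*+3+h(Q)+\gamma^{-1}\log(1/\pi_\sigma)$. □

Fix $K=\lceil4M/\varepsilon\rceil$. We shall use the bound

$$Mr\log^+(g_\sigma/r)\le\kappa g_\sigma+Mr\log(M/\kappa),\qquad0<\kappa\le1. \tag{8}$$

A test may pass through many layers, so we cannot afford to lose a fixed fraction of the risk in each. We therefore compare with a modified risk that sets aside a reserve for every layer. Suppose $U$ has no layer below $l$, and let sample $j$ lie in layer $l+t_j$. Define

$$c_l(A)=\sum_{j\in A}(1+\varepsilon-\varepsilon2^{-t_j})c_j,\qquad x_l(A)=\sum_{j\in A}2^{t_j}h_j,\qquad\lambda(x)=1-\frac{\varepsilon}{1+x},$$

$$V_l(s,U;x)=\min_\sigma\mathbb E\big[c_l(A_\sigma)+\lambda(x+x_l(A_\sigma))\cdot\text{loss}\big], \tag{9}$$

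where $A_\sigma$ is the set read by $\sigma$. This quantity is nondecreasing in $x$ and nonincreasing in $l$, and (F3) and (F4) apply to it. Let $V(s,U)=V_l(s,U;0)$ for the lowest layer $l$ present, and $V(s,\emptyset)=(1-\varepsilon)g(s)$. Then

$$(1-\varepsilon)R\le V\le\min\{g,(1+\varepsilon)R\}.$$

Our test will be built from *stages*. At the end of a stage, let $V^+$ equal $(1-3\varepsilon)g$ if the stage has stopped the test and $V$ otherwise, both evaluated at the new state.

**Lemma 2.** *There is $M'=M'(\varepsilon,L)$ such that, if $V<(1-3\varepsilon)g(s)$ and $g(s)>r$, the efficiency rule satisfies*

$$\mathbb E\big[\Gamma/(1+\varepsilon)+V^+\big]\le\big(1+2c(T)/w\big)V+M'r .$$

*Proof.* Let $\sigma$ attain $V$, with $A,A'$ as in Lemma 1. Put $x=x_l(A\cup A')$ and $x'=x_{l+1}(A')$, so that $h(A')\le x'\le x/2$.

We first show that $x$ is rarely small. Suppose $\sigma$ stops after a history with sample set $B$, LLR $y$ and $x=x_l(B)\le1$. Treat $B$ as a fixed set. By (F4), (F3) and (F1),

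$$V\ge\mathbb Ee^{-|X_B|}\,V_l(s,U\setminus B;0)\ge(1-C\sqrt x)\,e^{-|y|}\,V_l(s+y,U\setminus B;0).$$

Changing the last argument from $0$ to $x$ increases $V_l$ by a factor at most $1+x$. Since stopping is optimal at this history, $V_l(s+y,U\setminus B;x)=\lambda(x)g(s+y)$. Hence

$$V\ge\frac{1-C\sqrt x}{1+x}\,(1-\varepsilon)\,e^{-2|y|}g(s).$$

For $x$ below a threshold $t_0(\varepsilon,L)$, the assumption on $V$ forces $|y|>\varepsilon/2$. By (4), $P(x\le t)\le Ct/\varepsilon^2$ for $t\le t_0$. So $\mathbb E\log^+(1/x)$ is bounded in terms of $\varepsilon$ and $L$.

Next, (6) gives $c_l(A')-c_{l+1}(A')=\varepsilon\sum_{j\in A'}2^{-t_j}c_j\ge\varepsilon Krx'/2\ge2Mrx'$. Also

$$\kappa:=\lambda(x)-\lambda(x')\ge\frac{\varepsilon\min(x,1)}{4(1+x')} .$$

If the rule stops, then $V^+\le r$. Otherwise it has read $T$, and we can replay $\sigma$. Therefore

$$\mathbb EV^+\le r+\mathbb E\big[c_{l+1}(A')+\lambda(x')g_\sigma\big]\le r+V-\mathbb E\big[c(A)+2Mrx'+\kappa g_\sigma\big]. \tag{10}$$

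On the other hand, (7), (8) and $\Gamma\le c(T)$ give

$$\frac{\Gamma}{1+\varepsilon}\le c(T)\mathbf 1_{\{\sigma\text{ errs}\}}+c(A)+2Mrx'+\kappa g_\sigma+r\Big[Y+M\log\frac{4M}{\varepsilon}+M\log^+\frac1x\Big].$$

Take expectations, add (10), and use $P(\sigma\text{ errs})\le2V/w$. □

When $c(T)$ is comparable to $w$, the rule must be interrupted. This will happen only once, so a fixed fraction of the risk may be lost. Put $\varepsilon_0=\varepsilon2^{-\lceil1/\varepsilon\rceil}$, and enlarge $M'$ as needed below.

**Lemma 3.** *Let $g(s)>r$. There is $b\in[\varepsilon_0w,\varepsilon w]$ such that the following test has risk at most $(1+10\varepsilon)R+M'r$: run the efficiency rule, interrupt it if its cost reaches $b$, and continue optimally unless it has stopped the test.*

*Proof.* Let $\sigma$ attain $R$. The sum of $b\,\mathbf 1_{\{c(A)\ge b/2\}}$ over $b=2^{-i}\varepsilon w$, $1\le i\le\lceil1/\varepsilon\rceil$, is at most $4c(A)$. So one of these values has $bP(c(A)\ge b/2)\le4\varepsilon R$.

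We bound the optimal continuation by a replay of $\sigma$, and consider the total spent on $T$. It is always at most $c(A)+b+2r$. Suppose now that $\sigma$ is correct and $c(A)<b/2$. If the rule is not interrupted, the total is $\Gamma\le(1+\varepsilon)c(A)+Z$. If it is, then $b\le(1+\varepsilon)b/2+Z$, so $b\le4Z$. The risk is thus at most

$$(1+\varepsilon)R+bP(\sigma\text{ errs})+4\varepsilon R+4\mathbb EZ+3r .$$

Here $bP(\sigma\text{ errs})\le\varepsilon R$. Finally, $Mrh(A')\le\varepsilon c(A')$ and (8) with $\kappa=\varepsilon$ give $\mathbb EZ\le\varepsilon R+Mr(1+\log(M/\varepsilon))$. □

## 4. THE GENERAL CASE

### 4.1. A Sufficient Family of Sample Sets

We group samples by their moments, in the spirit of the signatures of [10] and the moment matching of [14]. Let $\rho$ be the lowest price in $U$, let $\bar X_j=X_j-d_j^1$, and let $q$ be an integer. Attach to sample $j$ the vector

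$$\frac{\rho}{c_j}\big(d_j^1,\ \mathbb E_1\bar X_j^2,\ \ldots,\ \mathbb E_1\bar X_j^q\big). \tag{11}$$

By (F1), its $i$-th coordinate is bounded by a constant $C_i$ depending only on $i$ and $L$. Hence $U$ splits into $p=p(q,L)$ classes, some possibly empty, within which each coordinate varies by at most $1/q$. List each class in decreasing order of efficiency under $H_1$.

The family $\mathcal M_q(U)$ consists of the sets formed as follows. Delete from the lists all samples whose cost exceeds some threshold, take a prefix of each list, and add at most $pq+1$ other samples. It has at most $(n+1)^{p+pq+2}$ members.

**Lemma 4.** *Let $0<\delta<1$, and let $q$ be large enough in terms of $\delta$ and $L$. Let $b>0$ and $I\ge\max(1,b/\rho)$. Let $\sigma$ be a deterministic selection rule on $U$ that halts, at the latest, when its cost first exceeds $b$. There is a randomized procedure that simulates a run of $\sigma$ while the set it really reads stays in $\mathcal M_q(U)$. Let $A$ and $\tilde X$ be the sample set and LLR of the simulated run, $B$ the set really read, and $\Delta=d^1(B)-d^1(A)$. Then:*

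*(a) Surely, $c(A)\le c(B)\le c(A)+\delta b$, $c(A\setminus B)\le2b$, $h(A\cup B)\le6I$, $\Delta\ge-1$ and $|\Delta|\le\delta I$.*

*(b) Under $H_1$, the simulated run is within total variation distance $\delta$ of a genuine run, and $P_1(|X_B-\tilde X-\Delta|>\delta\sqrt I)\le\delta$.*

*(c) For each possible value of $(A,B)$, the $H_1$-laws of $X_{B\setminus A}-\Delta$ and $X_{A\setminus B}$ can be coupled to differ by at most $\delta\sqrt I$ with probability at least $1-\delta$.*

*Proof.* Call a sample *light* if it costs at most $b/(pq)$, and *heavy* otherwise. Keep only light samples in the lists.

When $\sigma$ requests a heavy sample, read it and pass on its value. This happens at most $pq+1$ times. When $\sigma$ requests a light sample, read along that sample's list until the real cost in the list is at least the simulated cost in it, the new request included. Then pass to $\sigma$ an artificial value, generated as described below.

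In each list, the real and simulated costs differ by at most $2b/(pq)$ at all times. At the end, the real cost exceeds the simulated one by between $0$ and $b/(pq)$. The light samples cost at most $2b$ in $A$ and at most $3b$ in $B$, and $h(A)\le I+2$. A prefix has at least as much divergence as any subset of its list that costs no more, up to the sorting error. So $\Delta\ge-1$.

By (11), the real and simulated totals of the $i$-th quantity in the parentheses differ at all times by at most

$$\frac{5b}{q\rho}+C_i\,p\,\frac{2b}{pq\rho}\le\frac{(5+2C_i)I}{q}. \tag{12}$$

The case $i=1$ completes (a).

Let $\mu_j(dx)=x^2P_1(\bar X_j\in dx)$. Let $\mu$ be the current sum of $\mu_j$ over the real light samples minus the sum over the simulated ones. It is supported on $[-2L,2L]$, and its total variation is at most $CI$. By (12) and uniform polynomial approximation,

$$\Big|\int f\,d\mu\Big|\le\zeta I\quad\text{for all 1-Lipschitz } f\text{ with }|f|\le1, \tag{13}$$

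where $\zeta=\zeta(q,L)\to0$ as $q\to\infty$. Define

$$\mathcal G_\mu f(y)=\iint_0^1(1-t)f''(y-tx)\,dt\,\mu(dx).$$

By Taylor's formula, adding an independent $\bar X_j$ turns a smooth density $f$ into $f+\mathcal G_{\mu_j}f$.

Let $\varphi(y)=1/(\pi\tau\cosh(y/\tau))$ with $\tau=\delta^2\sqrt I/100$. This density satisfies $|\varphi^{(i)}|\le C\tau^{-i}\varphi$ for $i\le5$, and $\varphi(y+x)\le e^{|x|/\tau}\varphi(y)$. Since $\tau\ge\delta^2/100$, (13) gives

$$|\mathcal G_\mu\varphi|\le C_\delta\zeta\varphi,\qquad|(\mathcal G_\mu\varphi)''|\le C_\delta\zeta\varphi/I,$$

where $C_\delta$ denotes constants depending only on $\delta$ and $L$. For large $q$, the function $\varphi_\mu=\varphi+\mathcal G_\mu\varphi$ is therefore a probability density between $\varphi/2$ and $3\varphi/2$. Moreover,

$$\big\|(\varphi_\mu+\mathcal G_{\mu_j}\varphi_\mu)-\varphi_{\mu+\mu_j}\big\|_1=\|\mathcal G_{\mu_j}\mathcal G_\mu\varphi\|_1\le C_\delta\zeta h_j/I. \tag{14}$$

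The procedure keeps a number $W$, initially an independent draw $W_0$ from $\varphi$. The aim is that, given the simulated history, $W$ has density close to $\varphi_\mu$. This is an approximate form of the intertwining of [15]. The updates are as follows.

- When a light sample $j$ is really read, add $\bar X_j$ to $W$.
- To simulate a light sample $j$, consider an independent pair consisting of an outcome drawn from $f_1^j$, with centered LLR $\bar x$, and a number $W'$ drawn from $\varphi_{\mu-\mu_j}$. Draw this pair from its conditional law given $W'+\bar x=W$. Pass the outcome to $\sigma$, and replace $W$ by $W'$.
- A heavy sample leaves $W$ unchanged.

None of this requires knowing the hypothesis.

Under $H_1$, the simulated history and $W$ form a Markov chain. Call its law *ideal* if the history is that of a genuine run and $W$ has conditional density $\varphi_\mu$. By (14), either light update takes an ideal law to within conditional total variation distance $C_\delta\zeta h_j/I$ of the next ideal law. A heavy update does so exactly.

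Markov transitions do not increase total variation distance, and the $h_j$ of the light updates sum to at most $5I$. The final law is therefore within $5C_\delta\zeta\le\delta/4$ of the ideal one for large $q$. At the end, $W-W_0=X_B-\tilde X-\Delta$. Since $\int|y|\varphi\le2\tau$, Markov's inequality gives

$$P_1\big(|W-W_0|>\delta\sqrt I\big)\le\delta/10+\delta/4 .$$

This proves (b).

For (c), note that $A\setminus B$ and $B\setminus A$ are light and have the same cost difference in each list as $A$ and $B$. Repeat the construction, simulating the fixed set $A\setminus B$ from the lists restricted to $B\setminus A$ and reading any leftover at the end. The same estimates hold. Coupling the simulated run with a genuine one adds at most $\delta/4$ to the failure probability. □

For fixed $I$, Lemma 4 also controls expectations under the mixture of the two hypotheses. Let $F_\omega$ be log-Lipschitz functions indexed by the runs $\omega$ of $\sigma$, with $F_\omega(s)\le\Phi$ at the initial log-odds $s$. Write $X_\omega$ for the LLR of a genuine run and $\tilde\omega$ for the simulated run. Then

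$$\big|\mathbb EF_{\tilde\omega}(s+X_B)-\mathbb EF_\omega(s+X_\omega)\big|\le o(1)\,\Phi, \tag{15}$$

where $o(1)$ depends only on $\delta,I,L$ and tends to zero with $\delta$.

To see this, change measure to $H_1$. Each side becomes an $H_1$-mean of $F_\omega(s+y)(1+e^{-s-y})/(1+e^{-s})$, with $y$ the LLR actually read. This function is at most $\Phi e^{2|y|}$, and its logarithm is 2-Lipschitz. By (a) and (b), outside an event of probability $2\delta$ the runs can be made equal and the two values of $y$ within $2\delta I$. On the exceptional event use the Cauchy–Schwarz inequality and (5).

In the same way, (c) gives, for any log-Lipschitz $F$ and any current log-odds $s'$,

$$\big|\mathbb EF(s'+X_{A\setminus B})-\mathbb EF(s'+X_{B\setminus A})\big|\le o(1)\,F(s'). \tag{16}$$

**Lemma 5.** *Let $G'\ge1$ and $0<\eta<1$, and let $q$ be large enough in terms of $G',\eta,L$. If $g=g(s)\le G'\rho$, there is a stage within $\mathcal M_q(U)$ that either stops the test or spends more than $g$, and that satisfies*

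$$\mathbb E[\text{cost}+V^+]\le V+10\eta g .$$

*Proof.* Let $\sigma$ attain $V=V_l(s,U;0)$. Its mean cost is at most $g$. So some $b=2^ig$ with $1\le i\le\lceil1/\eta\rceil$ has $bP(\text{cost}>b)\le2\eta g$. Interrupt $\sigma$ when its cost first exceeds $b$, and put $I=2^{\lceil1/\eta\rceil}G'$.

Also force $\sigma$ to stop if, before the interruption, its LLR exceeds $y_0$ in absolute value. By (F3) and (5), such stops contribute at most $\eta g$ to the expected loss when $y_0=y_0(I,\eta,L)$ is large. An optimal test never reads a sample that costs more than the current stopping loss. Every run therefore costs at most $b+ge^{y_0}$.

For a run $\omega$ with sample set $A$, define

$$F_\omega(s')=\begin{cases}c(A)+(1-3\varepsilon)g(s')&\text{if }\omega\text{ stops},\\ c(A)+4b+V_l(s',U\setminus A;x_l(A))&\text{if }\omega\text{ is interrupted}.\end{cases}$$

By the principle of optimality, $\mathbb EF_\omega(s+X_\omega)\le V+9\eta g$. The ratio $F_\omega(s)/g$ is bounded in terms of $G',\eta,L$.

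The stage applies Lemma 4, and stops if the simulated run stops. Otherwise it has spent $c(B)\ge c(A)>g$. In that case put $s'=s+X_B$ and $F=V_l(\cdot,U\setminus(A\cup B);x_l(A))$. Reading $A\setminus B$, then using (16), then (F4), we obtain

$$\begin{aligned}V(s',U\setminus B)&\le4b+\mathbb EF(s'+X_{A\setminus B})\\&\le4b+\mathbb EF(s'+X_{B\setminus A})+o(1)g(s')\\&\le4b+V_l(s',U\setminus A;x_l(A))+o(1)g(s').\end{aligned}$$

In both cases, $c(B)+V^+\le F_{\tilde\omega}(s+X_B)+\delta b+o(1)g(s+X_B)$. Since $\mathbb Eg(s+X_B)\le g$, the claim follows from (15) for small $\delta$. □

**Lemma 6.** *Let $0<\eta<1$, and let $q$ be large enough in terms of $\eta$ and $L$. From every state there is a test of risk at most $R+C\eta w$ that reads a prefix $S$ of $U$ in increasing order of price and then stays within $\mathcal M_q(U\setminus S)$.*

*Proof.* Put $b=w/\eta$. Let $I_0=I_0(\eta,L)$ be large, and let $U_0$ be the set of samples of price below $w/I_0$.

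*Case 1: $c(U_0)\le\eta w$.* Read $S=U_0$. An optimal continuation has mean cost at most $w$ and reads no sample costing more than $w$. Stopping it when its cost exceeds $b$ adds at most $\eta w$ to its risk. Simulate it by Lemma 4 with $I=I_0/\eta$. Now apply (F4) and (15), with $F_\omega=c(A)+g\le b+2w$ and $\delta$ small.

*Case 2: $c(U_0)>\eta w$.* Let $S$ be the shortest prefix of cost at least $\eta w$, let $\rho'$ be its highest price, and put $I=b/\rho'$. For large $I_0$,

$$c(S)\le2\eta w,\qquad I\ge I_0,\qquad h(S)\ge\eta^2I .$$

Let $s^*=\log(w_0/w_1)$ be the Bayes threshold. Define

$$u(y)=\min\mathbb E_1\big[c(A)+w\mathbf 1_{\{y+X_A<s^*\}}\big],$$

the minimum being over adaptive rules that read a set $A\subseteq U\setminus S$. The function $u$ is nonincreasing, with values in $[0,w]$. Using (F4) and discarding the risk under $H_0$,

$$R\ge P(H_1)\,\mathbb E_1u(s+X_S). \tag{17}$$

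Read $S$, and decide $H_0$ if $X_S<0$. Otherwise put $y=s+X_S$ and $t=\eta^2\sqrt I+1+\log(1/\eta)$. Take the rule attaining $u(y-t)$ and halt it when its cost exceeds $b$. As in Case 1, this adds at most $\eta w$, and a run costs at most $b+w$. Simulate this rule by Lemma 4 with $\delta=\eta^2$. Decide $H_1$ exactly when $y+X_B\ge s^*+\log(1/\eta)$.

There are three contributions to the risk besides $c(S)$.

- False alarms contribute at most $w_0e^{-s^*}\eta=\eta w$.
- The sign of $X_S$ is wrong with probability at most $\prod_{j\in S}\mathbb E_0e^{X_j/2}\le e^{-\eta^2I_0/C}\le\eta^2$. The resulting measurement costs under $H_0$ and misses under $H_1$ contribute at most $C\eta w$.
- Under $H_1$ with $X_S\ge0$, Lemma 4 gives $X_B\ge\tilde X-1-\eta^2\sqrt I$ except with probability $\eta^2$. When this holds, $y-t+\tilde X\ge s^*$ implies that we decide $H_1$. By parts (a) and (b), the conditional mean of cost plus loss is at most $u(y-t)+C\eta w$.

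Since $u$ is monotone with range in $[0,w]$,

$$\mathbb E_1\big[u(s+X_S-t)-u(s+X_S)\big]\le w\sup_zP_1(z\le X_S\le z+t).$$

By the Berry–Esseen theorem and (F1), the distribution function of $X_S$ is within $C/\sqrt{h(S)}$ of a normal one with variance at least $h(S)/C$. The supremum is thus at most $C(t+1)/(\eta\sqrt I)\le C\eta$ for large $I_0$. Together with (17), this proves the lemma. □

Given the set already read, with unread set $U$, a *move* adds one of the following:

1. a prefix of the price order, together with a prefix of each of the two efficiency lists of one layer;
2. a member of $\mathcal M_q(U)$.

Let $\mathcal F$ consist of all sets reachable from $\emptyset$ in at most $2k+2$ moves, for any of the $\nu$ residues of Section 3. For fixed $k,q,\nu$, this family has polynomial size and can be listed in polynomial time. Lemmas 2, 3, 5 and 6 now yield the main structural result.

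**Theorem 1.** *Under (1), there are $k$ and $q$, depending only on $\varepsilon$ and $L$, such that some test whose set of read samples always lies in $\mathcal F$ has risk at most $(1+O(\varepsilon))R^*$. The implied constant is absolute.*

*Proof.* Let $G\ge1$ be a constant chosen below, and $G'=G\Lambda$. The test keeps a counter $z$, initially $0$. In each state it takes the first applicable action.

1. If $V\ge(1-3\varepsilon)g$, stop.
2. *Near stage.* If $g\le Gr$, apply Lemma 5. This is allowed because $\rho\ge r/\Lambda$.
3. *Far stage.* If $z+c(T)\le\varepsilon w$, add $c(T)$ to $z$ and run the efficiency rule.
4. *Closing stage.* Otherwise use the test of Lemma 3, replacing its optimal continuation by the test of Lemma 6 with additive error $\varepsilon\varepsilon_0w$.

Use the Bayes decision at the end, which can only lower the risk. Let $\Xi$ be the total cost plus the final value of $g$, so that the risk is $\mathbb E\Xi$. There are at most $n+1$ stages.

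Multiply the inequality for each stage by $e^{-2z/w}$, with the updated value of $z$. This absorbs the factor $1+2c(T)/w$ of Lemma 2, and the inequalities telescope. Using $z\le\varepsilon w$, and $R\le V/(1-\varepsilon)$ in the closing stage, we get

$$e^{-2\varepsilon}(1-12\varepsilon)\,\mathbb E\Xi\le V_{\rm initial}+M'\,\mathbb E\sum r+10\eta\sum_i\mathbb Eg_i+\varepsilon\varepsilon_0w\,P(\text{Lemma 6 is used}). \tag{18}$$

The first sum is over the far and closing stages. In the second, $g_i$ is the value of $g$ at the start of the $i$-th near stage, or $0$ if there is none. We charge each error term to $\mathbb E\Xi$.

*Far and closing stages.* Put $\Theta=M'/\varepsilon$. At the start of such a stage, $g>Gr$ and all prices are at least $r/\Lambda$. Apply (4) to the set of all samples read from then on, with $t=\Theta\Lambda$ and $y=\log(G/\Theta)$. Choose $G>\Theta$ so large that the bound is at most $1/2$.

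With conditional probability at least $1/2$, either the remaining cost or the final $g$ is then at least $\Theta r$. Each layer has at most one such stage, and the $r_l$ grow geometrically. Hence

$$M'\,\mathbb E\sum r\le2M'\,\mathbb E\sum_lr_l\mathbf 1_{\{\Theta r_l\le\Xi\}}\le4\varepsilon\,\mathbb E\Xi .$$

*Near stages.* Apply (4) to the set $B$ read in the $i$-th near stage, with $y=1$ and a small constant $t=t(L)$. With conditional probability at least $1/2$, either $h(B)>t$ or $|X_B|<1$. In the first case the stage spends at least $tg_i/G'$. In the second it stops with $g\ge g_i/e$ or spends more than $g_i$. Hence

$$\sum_i\mathbb Eg_i\le CG'\,\mathbb E\Xi. \tag{19}$$

Take $\eta=\varepsilon/(10CG')$.

*The last term.* When Lemma 6 is used, the rule has either been interrupted or exhausted $T$ with $z+c(T)>\varepsilon w$. In both cases $\Xi\ge\varepsilon_0w$. So this term is at most $\varepsilon\,\mathbb E\Xi$.

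Since $V_{\rm initial}\le(1+\varepsilon)^2R^*$, (18) gives $\mathbb E\Xi\le(1+O(\varepsilon))R^*$.

Finally, put $k=\lceil CG'/\varepsilon\rceil$. By (19), some $i\le k$ has $\mathbb Eg_i\le\varepsilon\,\mathbb E\Xi$. Stopping in place of the $i$-th near stage adds at most this amount to the risk.

Each near stage is one move. Consecutive runs of the efficiency rule together form one move, and Lemma 6 uses two. The same holds for the intermediate sets within these stages. So the test stays in $\mathcal F$. Restoring the original costs only lowers its risk. □

### 4.2. A Polynomial-Time Algorithm

The test in Theorem 1 refers to optimal tests that we cannot compute, but only its existence is needed. We optimize directly over $\mathcal F$, discretizing the likelihood ratio in the spirit of [12]. Let $\xi=1+\varepsilon/n$ and $\hat X_j=\lfloor X_j/\log\xi\rfloor$.

**Algorithm**

1. List the family $\mathcal F$.
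2. For $S\in\mathcal F$ in decreasing order of size, and for each integer $i$ attainable as $\sum_{j\in S}\hat X_j$, compute with the original costs
$$\hat R(S,i)=\min\Big\{\pi_0w_0,\ \ \pi_1w_1\xi^i,\ \min_{j\notin S,\ S\cup\{j\}\in\mathcal F}\big[c_j(\pi_0+\pi_1\xi^i)+\mathbb E_0\hat R(S\cup\{j\},i+\hat X_j)\big]\Big\}.$$
3. Return the table of minimizing actions, which are respectively to decide $H_1$, to decide $H_0$, and to read $j$. The test starts at $(\emptyset,0)$.

**Theorem 2.** *Fix $L$ and $\varepsilon>0$. For conditionally independent finite-alphabet sensors satisfying (1), a deterministic test that obeys the budgets $m_i$ and has risk at most $(1+\varepsilon)R^*$ can be computed in time polynomial in $n=\sum_im_i$ and the input length.*

*Proof.* The risk of any test is the $H_0$-mean of a sum of nonnegative terms. With $X$ the current LLR, a reading contributes $c_j(\pi_0+\pi_1e^X)$, and the decision contributes $\pi_0w_0$ or $\pi_1w_1e^X$. Replacing $e^X$ by $\xi^i$ lowers each term by a factor at most $\xi^n\le e^\varepsilon$.

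The recursion minimizes this rounded risk over all tests that stay in $\mathcal F$, including randomized and history-dependent ones. By Theorem 1, the output has risk at most $e^\varepsilon(1+O(\varepsilon))R^*$. There are $O(|\mathcal F|n^2L/\varepsilon)$ states, and all values are rationals of polynomial length. Rescaling $\varepsilon$ completes the proof. □

We now return to the constrained formulation of [1], with on-line selection and hard budgets. Let $N_i$ be the number of measurements taken by sensor $i$. Given $0<\alpha_0<\beta_0<1$ and $n_i>0$, consider

$$\min\ \mathbb E[\text{cost}]\quad\text{subject to}\quad\alpha\le\alpha_0,\quad\beta\ge\beta_0,\quad\mathbb E[N_i]\le n_i,\quad N_i\le m_i\quad(1\le i\le J). \tag{20}$$

**Theorem 3.** *Under the assumptions of Theorem 2, suppose (20) is feasible with optimal value $c^*$. In polynomial time one can compute a randomized test with $N_i\le m_i$ surely and*

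$$\mathbb E[\text{cost}]\le(1+\varepsilon)c^*,\quad\alpha\le(1+\varepsilon)\alpha_0,\quad1-\beta\le(1+\varepsilon)(1-\beta_0),\quad\mathbb E[N_i]\le(1+\varepsilon)n_i .$$

*Proof.* We use the multiplicative-weights method of [16]. A feasible test takes a measurement with probability at least $\beta_0-\alpha_0$. So $(\beta_0-\alpha_0)\min_jc_j\le c^*\le\sum_jc_j$, and a geometric grid of polynomial size contains some $\bar c\in[c^*,(1+\varepsilon)c^*]$.

For each grid value $\bar c$, associate with a test the vector

$$v=\Big(\frac{\mathbb E[\text{cost}]}{\bar c},\ \frac{\alpha}{\alpha_0},\ \frac{1-\beta}{1-\beta_0},\ \frac{\mathbb E[N_1]}{n_1},\ldots,\frac{\mathbb E[N_J]}{n_J}\Big)\in\mathbb R^{J+3}.$$

For a positive weight vector $y$, the quantity $y\cdot v$ is a risk of the form (2). If $\bar c\ge c^*$, Theorem 2 therefore yields a test with $y\cdot v\le(1+\varepsilon)\sum_iy_i$. Its vector $v$ can be computed exactly from its table, with bit length bounded by a polynomial independent of $y$.

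Start with $y=(1,\ldots,1)$. In each round obtain such a test, give it weight $t=1/\max_iv_i$, and multiply each $y_i$ by $1+\varepsilon tv_i$. After $(J+3)\lceil\varepsilon^{-2}\log(J+3)\rceil$ rounds, the largest coordinate $\ell$ of $\sum tv$ is at least $\varepsilon^{-2}\log(J+3)$. Also

$$(1+\varepsilon)^\ell\le\sum_iy_i\le(J+3)\exp\Big(\varepsilon(1+\varepsilon)\sum t\Big).$$

Hence $\ell\le(1+O(\varepsilon))\sum t$. The mixture of the tests with probabilities proportional to $t$ has all coordinates at most $1+O(\varepsilon)$. Return the mixture for the smallest grid value at which this bound is met, and rescale $\varepsilon$. □

## 5. A NUMERICAL EXAMPLE

The efficiency order alone does not give Theorem 2, even for symmetric hypotheses. Take equal priors, $w_0=w_1=3$, and the two single-use binary symmetric sensors of Table 1.

**Table 1**. Two single-use sensors

| Sensor | Crossover probability | Cost | Efficiency | Risk when used alone |
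|---|---|---|---|---|
| 1 | 0.1 | 1 | $0.8\log9\approx1.76$ | 1.3 |
| 2 | 0.2 | 0.5 | $1.2\log4\approx1.66$ | 1.1 |

Stopping at once has risk $1.5$. Sensor 2 can never reverse the verdict of sensor 1. Every test that follows the efficiency order therefore has risk at least $1.3$, about 18% more than using the less efficient sensor alone.

## 6. CONCLUDING REMARKS

For finite-alphabet sensors with bounded log-likelihood ratios, the optimal sequential test under hard budgets can be approximated to any fixed relative accuracy in polynomial time, uniformly in the reliability level and the costs. The efficiency ordering of [1] governs the far stages, and a bounded number of other stages suffices.

The degree of the polynomial grows very rapidly with $1/\varepsilon$ and $L$, so the result establishes tractability rather than a practical procedure. The running time is polynomial in the budgets $m_i$, not in their logarithms. Unbounded likelihood ratios, such as those of unquantized Gaussian measurements, are not covered.
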